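# MINIMAX RATES FOR THE CENTRAL VARIANCE SUBSPACE WHEN THE SCALE FUNCTION CROSSES ZERO

Claude

*Autonomous unpublished manuscript*

**Abstract:** Existing theory for the central variance subspace (CVS) aims at the root-$n$ rate, and for functionals of a conditional variance that rate requires a mean with $p/4$ derivatives. Both benchmarks change when a smooth scale function crosses zero on a surface whose normals span the CVS, as it does in all six simulation models with which the CVS was introduced. For an $s$-smooth mean of $p\ge4$ predictors, a known predictor density and sub-exponential errors, we determine the minimax rate up to logarithmic factors. The result holds for every $s>0$, every structural dimension $1\le d<p$, and every floor on the standard deviation between $0$ and $(\log n)^{-2}$. It also covers $p=3$ with $s\ge2$. Without a floor there are up to four regimes. The rate is faster than root-$n$ for all $s>p/4$, and its exponent tends to one as $s$ grows. For $p\ge12$ it is faster than root-$n$ even for some $s<p/4$, and the threshold is asymptotic to $(\sqrt{41}-3)p/16$.

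**Key words and phrases:** Average derivative, central variance subspace, heteroscedasticity, minimax rate, nonregular estimation, $U$-statistic.

## 1. Introduction

Sufficient dimension reduction replaces a predictor $X\in\mathbb R^p$ by a few linear combinations that preserve a feature of the law of $Y$ given $X$. For the conditional mean this leads to the central mean subspace of Cook and Li (2002). For the conditional variance it leads to the *central variance subspace* (CVS) of Zhu and Zhu (2009), who estimated it from gradients of squared residuals. Their work raises two basic questions. How accurately can the CVS be estimated, and how much does the unknown mean cost?

Later work has sought root-$n$ estimators. Examples are Zhu, Dong and Li (2013), the efficient scores of Luo, Li and Yin (2014), and the locally efficient estimators of Ma and Zhu (2019). The cost of the mean has been studied for the variance itself by Wang, Brown, Cai and Levine (2008), Robins, Li, Tchetgen and van der Vaart (2008), Shen, Gao, Witten and Han (2020), and Aronow and Lopatto (2026). There the threshold for root-$n$ estimation is a mean with $p/4$ derivatives.

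The six simulation models of Zhu and Zhu (2009) share a feature that lies outside this theory. Their scale functions are $x_1$, $x_2$ and $x_2+e^{x_1}$, and each crosses zero. At distance $t$ from the zero set, an observation carries information of order $t^{-2}$ about the CVS, so the total information is infinite. However, the most informative observations are also those most easily corrupted by an error in the mean.

We determine the outcome of this competition. Suppose that the scale is smooth and crosses zero on a surface whose normals span the CVS, that the predictor density is known, and that the errors are sub-exponential. Let the mean have smoothness $s$, with $p\ge4$, or with $p=3$ and $s\ge2$. Allow a floor $\lambda\le(\log n)^{-2}$ on the standard deviation. Up to logarithms, the minimax rate is

$$
\delta_n=\min_{\tau_0\le\tau\le1,\;0<h\le n^{-1/p}}\ \max\left\{\Big(\frac{\tau}{n^2h^p}\Big)^{1/2},\ \frac{h^{2s}}{\tau\vee h}\right\},\tag{1.1}
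$$

where

$$
\tau_0=\lambda\vee n^{-a},\qquad a=\frac{s\vee1}{(s\vee1)+p-1}.
$$

Here $\tau$ is the width of a slab around the zero set, and $h$ is the resolution at which the mean is removed. At $\lambda=(\log n)^{-2}$, formula (1.1) reduces, up to logarithms, to the familiar $n^{-1/2}+n^{-4s/(4s+p)}$. At $\lambda=0$ it can be much smaller, and it can beat $n^{-1/2}$ with fewer than $p/4$ derivatives.

Several tools are borrowed. Average derivatives are used as in Härdle and Stoker (1989). Second-order bias corrections, and the idea of trading one resolution against another, appear in Robins et al. (2008). Hiding a change of variance in a random mean is the device of Wang et al. (2008) and Shen et al. (2020). Our exponent for very smooth means has the form known for integrals of a support boundary (Korostelev and Tsybakov (1993), Reiß and Selk (2017)). To our knowledge, two ingredients are new. One is a correction that pairs nearly noiseless observations with noisy ones, over boxes of fixed volume and varying shape. The other is a multiscale prior showing that the resulting rate cannot be improved.

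Section 2 states the main result. Section 3 gives a pilot fit and determines the structural dimension. Section 4 constructs the estimator, and Section 5 contains examples. Conditions and proofs are in the Appendices.

## 2. The Model and Its Minimax Rate

We observe $2n$ independent copies of $(X,Y)$, where

$$
Y=\phi(X)+V(X)^{1/2}\varepsilon,\qquad V(x)=\sigma(x)^2+\lambda_0^2,\qquad 0\le\lambda_0\le\lambda.\tag{2.1}
$$

The signed scale $\sigma$ depends on $x$ only through $\alpha^Tx$, where $\alpha$ is $p\times d$ and $1\le d<p$. The law of $\varepsilon$ may depend on $X$.

**Definition 2.1.** The class $\mathcal P_n$ consists of the laws (2.1) that satisfy conditions C1–C5 of Appendix A, for given $p,d,s,\Lambda$, predictor density $f$, and $\lambda=\lambda_n$.

In brief, $\phi$ is $s$-smooth, $\sigma$ has $\lceil s\rceil+1$ derivatives, and the gradients of $\sigma$ at $d$ of its zeros are well conditioned. Any subspace through which $V$ factors contains $\nabla V=2\sigma\nabla\sigma$ near these zeros. Hence the CVS exists and equals $\mathrm{span}(\alpha)$. Let $\Pi$ be the orthogonal projection onto it.

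Constants $c,C>0$ depend only on $p,s,\Lambda$, and $n$ is taken large. We write $A\lesssim B$ for $A\le C(\log n)^CB$. Matrix norms are operator norms unless marked otherwise.

**Theorem 1.** *Let $p\ge4$ and $s>0$, or $p=3$ and $s\ge2$. Let $0\le\lambda\le(\log n)^{-2}$.*

(a) *There are estimators $\hat d$ and $\hat\Pi$, depending only on the data and on $s,\lambda,\Lambda,f$, such that*

$$\sup_{\mathcal P_n}\Pr\{\hat d\ne d\ \text{ or }\ \|\hat\Pi-\Pi\|>\delta_n(\log n)^C\}\to0.$$

(b) *If $\Lambda$ is sufficiently large in terms of $p$ and $s$, then*

$$\liminf_{n\to\infty}\ \inf_{\hat\Pi}\ \sup_{\mathcal P_n}\Pr\{\|\hat\Pi-\Pi\|\ge\delta_n(\log n)^{-C}\}\ge1/2.$$

*This remains true if $\varepsilon$ is known to be standard normal and independent of $X$.*

The restrictions on $p,s,\lambda$ in Theorem 1 are in force from now on. Define

$$
r_1=\frac{4s}{4s+p},\quad r_2=\frac{p+2s}{3p},\quad r_3=\frac{(2s-1)(2+a)}{4s+p-2},\quad r_4=\frac{1+a}2 .
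$$

Put $r_0=r_1$ for $s\le p/4$, $r_0=r_2$ for $p/4<s\le p/2$, and $r_0=0$ for $s>p/2$.

**Corollary 1.** *If $\lambda=0$, then $\delta_n=n^{-r}$ with $r=\max\{r_0,\min(r_3,r_4)\}$. In particular, $r>1/2$ for $s>p/4$. For $p\ge12$ there is $s_p<p/4$ such that $r>1/2$ exactly when $s>s_p$, and $s_p/p\to(\sqrt{41}-3)/16$ as $p\to\infty$.*

**Remark 1.** The requirement that the normals span the CVS cannot be dropped. Take normal errors, $\lambda=0$ and $\sigma_\pm=x_1\exp\{\sin(x_2\pm\delta x_3)\}$. The two subspaces are at distance of order $\delta$, while the Kullback–Leibler divergence between the samples is $O(n\delta^2)$. No rate faster than root-$n$ is then possible.

## 3. A Pilot Estimate of the Zero Set

### 3.1. Fitting a tube to the data

A *candidate of dimension $d'$* consists of functions $\phi',\sigma'$ and points $z_1',\dots,z'_{d'}$ that satisfy C2–C4 with $d'$ in place of $d$. Put $L_n=2\Lambda\log n$. A candidate is *feasible* if

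$$
|Y_i-\phi'(X_i)|<L_n\{|\sigma'(X_i)|+\lambda\}\quad\text{for all }i\le n\text{ with }|X_i|\le2.\tag{3.1}
$$

Around each $z_i'$ we use local coordinates. Move the origin to $z_i'$, point the first axis along $\nabla\sigma'(z_i')$, and write $x=(x_1,y)$. For a small constant $\rho$, the implicit function theorem represents the nearby zeros of $\sigma'$ as a graph $x_1=g(y)$, $|y|_\infty\le3\rho$. The derivatives of $g$ up to order $\lceil s\rceil+1$ are bounded by $C$. Set

$$t=x_1-g(y),\qquad \nu(y)=(1,-\nabla g(y)^T)^T.$$

The map $x\mapsto(t,y)$ has unit Jacobian. The vector $\nu$ is proportional to $\nabla\sigma'$ on the graph, so it lies in the index space of the candidate. We call $\{|t|\le2\rho,\ |y|_\infty\le2\rho\}$ a *patch*. Let

$$\tau_1=\lambda+\{(\log n)^2/n\}^{s/\{(s\vee1)+p-1\}},$$

and note that $L_n\tau_1\to0$.

**Theorem 2.** *With probability tending to one uniformly over $\mathcal P_n$, some candidate of dimension $d$ is feasible, and every feasible candidate satisfies, on each of its patches,*

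$$|\sigma(x)|+|\phi(x)-\phi'(x)|\le CL_n(\tau_1+|t|).\tag{3.2}$$

### 3.2. The structural dimension

Let $\hat d$ be the largest feasible dimension. The pilot $(\tilde\phi,\tilde\sigma)$ is a feasible candidate of that dimension, and $\tilde\Pi$ is the projection onto its index space. Because (3.1) is strict, the pilot can be selected measurably from a countable dense set. If no candidate is feasible, the estimators are defined arbitrarily.

**Theorem 3.** *On the event of Theorem 2, $\hat d=d$ and $\|\tilde\Pi-\Pi\|\le CL_n\tau_1$.*

## 4. Recovering the CVS from a Thin Slab

**Lemma 1.** *The minimum in (1.1) is attained at a pair $(\tau,h)$ with the following properties:*

(i) *$\tau=1$ if $s\le1$;*

(ii) *$\tau\ge h$ unless $s\ge(p-1)/(p-2)$;*

(iii) *$\delta_n\le n^{-c}\tau$.*

Take such a pair and replace $\tau$ by $\tau\wedge(\log n)^{-1}$. This changes the terms in (1.1) only by logarithmic factors, and it preserves (ii) and (iii). Moreover $\tau_1\lesssim\tau$.

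### 4.1. Localized average derivatives

Fix a smooth odd function $\Psi$ supported in $[-1,1]$ with $\int u\Psi(u)\,du=1$. Fix a smooth probability density $w_0$ supported in $|y|_\infty\le\rho$. On the $i$th patch of the pilot, put $W_i=\Psi(t/\tau)w_0(y)$ and

$$m_i=\int W_i\nabla V\,dx=-\int V\nabla W_i\,dx.$$

**Theorem 4.** *On the event of Theorem 2, the columns of $M=(m_1,\dots,m_d)$ lie in the CVS, and the smallest singular value of $M$ is at least $c\tau^2$.*

In the rotated coordinates of the patch,

$$\nabla W_i=\tau^{-1}\Psi'(t/\tau)\,w_0\nu+\Psi(t/\tau)\,(0,\nabla w_0^T)^T.\tag{4.1}$$

It therefore suffices to estimate

$$\theta(\psi,w)=\iint\psi(t/\tau)w(y)V\,dt\,dy$$

for $\psi\in\{\Psi,\Psi'\}$ and $w\in C^s$ supported in $|y|_\infty\le\rho$. Both choices of $\psi$ integrate to zero, so $\psi$ has a primitive $\Phi$ supported in $[-1,1]$.

### 4.2. Removing the remaining mean

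Let $e=\phi-\tilde\phi$, and let $R_i=Y_i-\tilde\phi(X_i)$ for $i>n$. Squared residuals estimate $V+e^2$. Writing $u=we$, we must therefore subtract

$$T=\int\psi(t/\tau)\langle u,e\rangle\,dt,$$

where $\langle\cdot,\cdot\rangle$ is the $L^2$ inner product in $y$ at fixed $t$.

Define

$$b_0=\tau\wedge h,\qquad H_j=2^{-j}(h^p/b_0)^{1/(p-1)},\qquad b_j=h^p/H_j^{p-1}.$$

Let $J$ be the least $j\ge0$ with $H_j\le h$. Then $J=O(\log n)$, and $J=0$ if $\tau\ge h$. A box with side $b_j$ in $t$ and sides $H_j$ in $y$ has volume $h^p$. All these sides tend to zero.

Let $P_j$ be the orthogonal projection, in $y$, onto piecewise polynomials of degree less than $s$ on the grid of side $H_j$. Put $Q_j=P_j-P_{j-1}$. Let $K_j$ be convolution in $t$, at bandwidth $b_j$, with a smooth kernel supported in $[-1,1]$ that reproduces polynomials of degree less than $s$. Set

$$
\begin{aligned}
T_0&=\int\psi(t/\tau)\{\langle P_0u,K_0e\rangle+\langle P_0K_0u,e\rangle-\langle P_0K_0u,K_0e\rangle\}\,dt,\\
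T_j&=-\tau\int\Phi(t/\tau)\{\langle Q_ju,\partial_tK_je\rangle+\langle Q_j\partial_tK_ju,e\rangle\}\,dt,\qquad1\le j\le J.
\end{aligned}
$$

Each $T_j$ has the form $\iint k_j(x,x')e(x)e(x')\,dx\,dx'$, with a known kernel $k_j$ that is linear in $w$. For $j\ge1$, the value of $e$ is read inside the slab, where the noise is small. Its normal slope is read over the wider distance $b_j$. Our estimator is

$$
\hat\theta(\psi,w)=\frac1n\sum_{i>n}\frac{\psi(t_i/\tau)w(y_i)R_i^2}{f(X_i)}-\frac1{n(n-1)}\sum_{j=0}^J\ \sum_{\substack{i,i'>n\\ i\ne i'}}\frac{k_j(X_i,X_{i'})R_iR_{i'}}{f(X_i)f(X_{i'})}.
$$

**Theorem 5.** *Conditionally on the first $n$ observations, and on the event of Theorem 2,*

$$\big[E\{\hat\theta(\psi,w)-\theta(\psi,w)\}^2\big]^{1/2}\lesssim\|w\|_{C^s}\,\tau^2\delta_n.$$

Applying $\hat\theta$ to each coordinate of (4.1) gives an estimate $\hat M$ of $M$. The estimator $\hat\Pi$ of Theorem 1 is the projection onto the column space of $\hat M$.

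**Remark 2.** The density $f$ may be replaced by an independent estimate whose uniform error on $\{|x|\le2\}$ is $\lesssim\delta_n/\tau$. The bounds in Appendix B.3 show that this adds a bias $\lesssim\tau^3\cdot\delta_n/\tau$. When $\lambda=0$ and $s\ne p/4$, the minimizers in Appendix B.1 satisfy $\delta_n/\tau\ge n^{-1/2+c}$. A kernel estimate then suffices if $f$ has enough bounded derivatives.

## 5. Illustrative Examples

**The models of Zhu and Zhu (2009).** These have three normal predictors, normal errors, analytic means and $\lambda=0$. In Models 1–4 the zero set is a plane. In Models 5 and 6 it is the surface $x_2=-e^{x_1}$, whose normals span the two-dimensional CVS. Each model thus belongs to $\mathcal P_n$ for every $s\ge2$ and suitable $\Lambda$, and $r=(s+1)/(s+2)$. Its CVS can be estimated with error $O_P(n^{-1+\eta})$ for any $\eta>0$.

**Four predictors.** For $p=4$ and $\lambda=0$, all four regimes occur.

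| Smoothness of the mean | Minimax exponent |
|---|---|
| $0<s\le1$ | $s/(s+1)$ |
| $1\le s\le3/2$ | $(s+2)/6$ |
| $3/2\le s\le(\sqrt{73}-1)/4$ | $3(2s-1)(s+2)/\{(4s+2)(s+3)\}$ |
| $s\ge(\sqrt{73}-1)/4$ | $(2s+3)/(2s+6)$ |

**Many predictors.** For $p=100$ and $s=24$, the exponent is about $0.490$ when $\lambda=(\log n)^{-2}$ and about $0.532$ when $\lambda=0$.

**A positive floor.** If $s\ge p-1$, then $\delta_n=\{(\lambda\vee n^{-a})/n\}^{1/2}$. The gain over root-$n$ therefore does not require an exact zero.

Our results do not cover $p=2$, or $p=3$ with $s<2$. They do not address adaptation to $s$, the further gain available from an unknown low-dimensional central mean subspace, or efficient computation of the pilot.

## Appendix A: Conditions

Let $\mathbb B=\{|x|\le2\}$. The $C^s$ norm bounds all derivatives of order less than $s$, together with the Hölder constants, of exponent $s-\lceil s\rceil+1$, of the derivatives of order $\lceil s\rceil-1$.

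(C1) $X$ has a known density $f\le\Lambda$, with $f\ge1/\Lambda$ on $\mathbb B$ and $Ee^{|X|/\Lambda}\le\Lambda$.

(C2) $\|\phi\|_{C^s(\mathbb B)}\le\Lambda$.

(C3) $\sigma$ is a function of $\alpha^Tx$, with $\alpha^T\alpha=I_d$. On $\mathbb B$, its derivatives of orders $0,\dots,\lceil s\rceil+1$ are continuous and bounded by $\Lambda$, and $|\sigma|+|\nabla\sigma|\ge1/\Lambda$.

(C4) There are zeros $z_1,\dots,z_d$ of $\sigma$, with $|z_i|\le1$, such that the smallest singular value of $(\nabla\sigma(z_1),\dots,\nabla\sigma(z_d))$ is at least $1/\Lambda$.

(C5) $E(\varepsilon|X)=0$, $E(\varepsilon^2|X)=1$ and $E(e^{|\varepsilon|/\Lambda}|X)\le\Lambda$.

## Appendix B: Proofs

### B.1. Proofs of Corollary 1 and Lemma 1

Write $\delta_n=\delta'\wedge\delta''$, where $\delta'$ and $\delta''$ are given by (1.1) with its second term replaced by $h^{2s}/\tau$ and $h^{2s-1}$, respectively. Optimizing over $h$ gives

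$$
\delta'=\min_{\tau_0\le\tau\le1}\max\Big\{\Big(\frac\tau n\Big)^{1/2},\Big(\frac{\tau^{2s-p}}{n^{4s}}\Big)^{\frac1{4s+p}}\Big\},\qquad
\delta''=\max\Big\{\Big(\frac{\tau_0}n\Big)^{1/2},\Big(\frac{\tau_0}{n^2}\Big)^{\frac{2s-1}{4s+p-2}}\Big\}.
$$

The second formula is for $s>1/2$; otherwise $\delta''\ge1$. We also use

$$n^{-a(2s-1)}\le n^{-(1+a)/2}\qquad\text{if }2s>p.\tag{B.1}$$

This is equivalent to $4s(s-1)\ge p-1$, which holds because $s>p/2\ge3/2$.

*Corollary 1.* Let $\lambda=0$. For $s>1/2$ we have $\delta''=n^{-\min(r_3,r_4)}$.

If $s\le p/4$, the minimum defining $\delta'$ is at $\tau=1$. If $p/4<s\le p/2$, it is at $\tau=n^{-(4s-p)/(3p)}$, which is admissible since $a\ge s/(s+p)\ge(4s-p)/(3p)$. In both cases $\delta'=n^{-r_0}$.

If $s>p/2$, the minimum is at $\tau=\tau_0$ and some $h$. When $h\ge\tau_0$, we have $h^{2s-1}\le h^{2s}/\tau_0$. When $h<\tau_0$, (B.1) gives $h^{2s-1}\le(\tau_0/n)^{1/2}$. Either way $\delta''\le\delta'$. This proves the formula for $r$.

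Now $r_4>1/2$ always, $r_2>1/2$ for $s>p/4$, and $r_3>1/2$ for $s\ge p/2$. Also, $r_3$ increases with $s$. At $s=p/4\ge1$, the inequality $r_3>1/2$ reads $p^2-12p+8>0$, which holds for $p\ge12$. Let $s_p$ solve $r_3=1/2$. Any limit point $x$ of $s_p/p$ satisfies $4x(3x+2)=(4x+1)(x+1)$, so $x=(\sqrt{41}-3)/16$.

*Lemma 1.* If $s\le1$, then $s\le p/4$, and $\tau\ge n^{-1/p}\ge h$ for all admissible pairs. So $\delta_n=\delta'$, and (i) follows.

For (ii), suppose $1<s<(p-1)/(p-2)$, which forces $p\ge4$. We may assume $\tau_0<n^{-1/p}$. The width $\tau=1\wedge n^{-(4s-p)/(3p)}$ is at least $n^{-1/p}$ and achieves $n^{-r_0}$. Pairs with $\tau<h$ give at least $n^{-r_3}$. It is thus enough to check that $r_3\le r_0$.

- For $p=4$, this is the inequality $(2s-3)(s-4)\ge0$.
- For $p\ge5$, we have $s\le4/3$ and $a\le1/4$. Hence $r_3\le9/20<1/2$ and $r_3/r_1\le\frac58\cdot\frac98\cdot\frac97<1$.

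For (iii), the choice $\tau=1$ gives $\delta_n\le n^{-\min(r_1,1/2)}$. This settles $s\le1$. It also settles $1<s<p-1$, where $a<\min(r_1,1/2)$. If $s\ge p-1$, the pair $(\tau_0,n^{-1/p})$ gives $\delta_n=(\tau_0/n)^{1/2}\le\tau_0n^{-(1-a)/2}$. ∎

### B.2. Proofs of Theorems 2–4

*Theorem 2.* By C5, $\max_{i\le n}|\varepsilon_i|<L_n$ with probability at least $1-\Lambda/n$. By C3, the zeros of $\sigma$ in $\mathbb B$ form a null set. So the truth is feasible with that probability.

Sets in $\mathbb R^{p+1}$ described by a bounded number of polynomial inequalities of bounded degree form a VC class. By the $\epsilon$-net theorem (Blumer, Ehrenfeucht, Haussler and Warmuth (1989)), with probability tending to one, every such set that contains none of the first $n$ observations has probability at most $C\log n/n$. We work on this event.

Take a feasible candidate and a point $z$ in one of its patches. Put $v=\tau_1+|t(z)|\le1$. Let $D$ be the box in $(t,y)$ centered at $z$, with half-side $\rho(v\wedge v^{1/s})$ in $t$ and half-sides $\rho v^{1/s}$ in $y$. By the definition of $\tau_1$, its volume is at least $c(\log n)^2/n$.

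Let $\pi_1$ and $\pi_2$ be the Taylor polynomials in $x$ of $\sigma'$ and $\phi'$ at $z$, of degree $\lceil s\rceil-1$. For a suitable $C$, the box $D$ is contained in

$$G=\{x\in\mathbb B:\ |x-z|\le Cv^{1/s},\ |\pi_1(x)|\le Cv\}.$$

On $G$ we have $|\sigma'|+|\phi'-\pi_2|\le Cv$. By (3.1), the set $\{X\in G,\ |Y-\pi_2(X)|>CL_nv\}$ contains no observation. Its probability is therefore at most $C\log n/n$.

Given $X$, the second moment of $Y-\pi_2(X)$ is $V+(\phi-\pi_2)^2$, and its fourth moment is at most $C$ times the square of this. The Paley–Zygmund inequality gives

$$\Pr\{|Y-\pi_2(X)|\ge c(|\sigma|+|\phi-\pi_2|)(X)\mid X\}\ge c.$$

Consequently $|\sigma|+|\phi-\phi'|\le CL_nv$ on $D$, outside a set of volume at most $C\log n/n\le|D|/2$.

On $D$, both $\sigma$ and $\phi-\phi'$ are within $Cv$ of polynomials in $(t,y)$ of bounded degree. Such a polynomial, if bounded by one on half the volume of a box, is bounded by $C$ on the whole box (Brudnyi and Ganzburg (1973)). This gives (3.2) at $z$. ∎

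*Theorem 3.* Take a feasible candidate of dimension $d'$. On one of its patches, let $\eta(y)=\sigma(g(y),y)$ and $\kappa(y)=\partial_1\sigma(g(y),y)$. By (3.2), $|\eta|\le CL_n\tau_1=o(1)$. The second derivatives of $\eta$ are bounded, so also $|\nabla\eta|=o(1)$. On the graph,

$$\nabla\sigma=\kappa\nu+(0,\nabla\eta^T)^T.\tag{B.2}$$

By C3, $|\kappa|\ge c$, and so $\kappa$ has constant sign.

On patch $i$, the vector $\nu$ is within $C\rho$ of the candidate's unit normal at $z_i'$. Fix $\rho$ small enough. By C4, any choice of one weighted average of $\nu$ from each patch then gives a matrix with smallest singular value at least $c$. In particular, the vectors $v_i=\int w_0\kappa\nu\,dy$ form a well-conditioned basis of the candidate's index space.

Integrate (B.2) against $w_0$. The left side gives a vector in the CVS, and $\int w_0\nabla\eta=-\int\eta\nabla w_0$. Hence each $v_i$ is within $CL_n\tau_1$ of the CVS. The same then holds for every unit vector in the candidate's index space. It follows that $d'\le d$, and that the two projections differ by at most $CL_n\tau_1$ when $d'=d$. Since dimension $d$ is feasible, $\hat d=d$. ∎

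*Theorem 4.* The vectors $m_i$ lie in the CVS because $\nabla V$ does. Expanding in $t$ gives

$$\nabla V=2(\eta+\kappa t)\,\nabla\sigma(g(y),y)+O(|\eta t|+t^2).$$

Use $\int\Psi=0$, $\int u\Psi(u)\,du=1$, $\tau\to0$ and (B.2). This yields $m_i=\tau^2\{2\int w_0\kappa^2\nu\,dy+o(1)\}$. The statement about weighted averages in the preceding proof completes the argument. ∎

### B.3. Proof of Theorem 5

Assume $\|w\|_{C^s}\le1$. In the coordinates $(t,y)$, both $e$ and $u$ have $C^s$ norm at most $C$. Norms in $y$ are taken over the grid cubes of side $H_0$ that meet the support of $w$. These cubes lie inside the patch.

*Bias.* The bias equals $T-\sum_jT_j$. Decompose

$$\langle u,e\rangle=\langle P_0u,e\rangle+\sum_{j=1}^J\langle Q_ju,e\rangle+\Gamma(t),\qquad\Gamma=\langle(I-P_J)u,(I-P_J)e\rangle.$$

The contribution of the first term to $T$ differs from $T_0$ by

$$\int\psi(t/\tau)\langle P_0(I-K_0)u,(I-K_0)e\rangle\,dt.$$

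In absolute value this is at most $C\tau b_0^{2s}\le C\tau^2h^{2s}/(\tau\vee h)$. Here we use that $s>1$ when $\tau<h$.

For the last term, $|\Gamma|\le Ch^{2s}$, so its contribution is at most $C\tau h^{2s}$. When $\tau<h$, we also have $\partial_tu,\partial_te\in C^{s-1}$, and hence $|\Gamma'|\le Ch^{2s-1}$. Since $\int\psi=0$, the contribution is then at most $C\tau^2h^{2s-1}$.

The middle terms occur only when $\tau<h$. After integration by parts, the contribution of the $j$th term differs from $T_j$ by

$$-\tau\int\Phi(t/\tau)\{\langle Q_ju,(I-K_j)\partial_te\rangle+\langle(I-K_j)\partial_tu,Q_je\rangle\}\,dt.$$

This is bounded in absolute value by

$$C\tau^2H_j^sb_j^{s-1}=C\tau^2h^{2s-1}(H_j/h)^{s-(p-1)(s-1)}\le C\tau^2h^{2s-1}.$$

The last step uses $H_j\ge h/2$ and Lemma 1(ii). Altogether, the bias is $\lesssim\tau^2h^{2s}/(\tau\vee h)$.

*Variance.* Let $\mu(x)=\{E(R^4|X=x)\}^{1/4}$. By (3.2) and C5, $\mu\lesssim\tau+|t|$. The first sum in $\hat\theta$ thus has variance $\lesssim\tau^5/n$.

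Order the arguments of $k_j$, $j\ge1$, so that $x$ belongs to the undifferentiated factor. Then every $k_j$ is supported where

$$|t|\le2\tau,\qquad|t-t'|\le2b_j,\qquad|y-y'|\le CH_j.$$

Moreover $|k_0|\le Ch^{-p}$, and $|k_j|\le C(\tau/b_j)h^{-p}$ for $j\ge1$, in which case $b_j\ge\tau$. So in all cases

$$F(x,x'):=|k_j(x,x')|\mu(x)\mu(x')\lesssim\tau^2h^{-p}.$$

The support of $F$ has measure at most $C\tau h^p$, and each of its sections has measure at most $Ch^p$. Both marginal integrals of $F$ are therefore $\lesssim\tau^2$. Also $\iint F\lesssim\tau^3$ and $\iint F^2\lesssim\tau^5h^{-p}$.

By the Hoeffding decomposition, the $j$th $U$-statistic has variance $\lesssim\tau^5/n+\tau^5/(n^2h^p)$. Since $nh^p\le1$ and $J=O(\log n)$, the standard deviation of $\hat\theta$ is $\lesssim\tau^2\{\tau/(n^2h^p)\}^{1/2}$. ∎

### B.4. Proof of Theorem 1(a)

Condition on the first $n$ observations, on the event of Theorem 2. By (4.1), Theorem 5, Chebyshev's inequality and Lemma 1(iii),

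$$\|\hat M-M\|\lesssim\tau\delta_n\le n^{-c}\tau^2$$

with probability tending to one. By Theorem 4, the smallest singular value of $\hat M$ is then at least $c\tau^2$.

Let $v$ be a unit vector orthogonal to the CVS, so that $v^TM=0$. Since $\nu=\tilde\Pi\nu$, Theorem 3 gives

$$\|v^T\nu\|_{C^s}\le C|\tilde\Pi v|\lesssim\tau.$$

Thus both weights in $v^T\nabla W_i$ have $C^s$ norm $\lesssim1$. As $\hat\theta$ is linear in $w$, Theorem 5 gives $|v^T\hat M|\lesssim\tau^2\delta_n$ with probability tending to one.

Apply this to an orthonormal basis of the complement of the CVS, and divide by the smallest singular value of $\hat M$. We obtain $\|\hat\Pi-\Pi\|=\|(I-\Pi)\hat\Pi\|\lesssim\delta_n$. ∎

### B.5. Proof of Theorem 1(b)

Let $\ell=(\log n)^2$ and $\delta=\delta_n\ell^{-C_0}$, with $C_0\ge3$ to be chosen. The constants below do not depend on $C_0$. Put

$$t=x_1-\sum_{j=2}^d(1-\cos x_j),\qquad\sigma_\pm=t\pm\delta x_p,\qquad V_\pm=\sigma_\pm^2+\lambda^2,$$

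and take independent standard normal errors. Conditions C3–C5 hold for large $\Lambda$. For C4, use the origin and, for each $2\le j\le d$, the zero whose only nonzero coordinates are $x_1$ and $x_j=1/2$. The two subspaces are at distance at least $\delta$.

We construct priors on $\phi$ under which the two laws of the sample merge in total variation.

*Step 1: scales.* Define $\tau^*=n\delta_n^2\ge\tau_0$, and

$$h(S)=(\delta_nS)^{1/(2s)},\qquad \mathcal I(S)=n^2\delta_n^2h(S)^p/S.$$

Put $h_*=\delta_n^{1/(2s-1)}$ if $s>1/2$, and $h_*=0$ otherwise.

If $\tau^*=\tau_0$, we use no layers, and all sums over $l$ below are empty. Otherwise define layers of widths

$$S_l=2^lS_0,\qquad S_0=\max(h_*,\lambda,n^{-2}),\qquad0\le l\le N,$$

where $N$ is the least index with $S_N\ge\tau^*\wedge2\ell$. Then $N=O(\log n)$, and $h_l=h(S_l)$ satisfies $n^{-C}\le h_l\le S_l\wedge1$. We claim that

$$n^2\delta_n^2h_*^p\le\tau_0,\qquad \mathcal I(S_l)\lesssim1\quad(0\le l\le N).\tag{B.3}$$

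For $\tau\in[\tau_0,1]$ with $\tau<\tau^*$, let $\bar h<n^{-1/p}$ solve $n^2\delta_n^2\bar h^p=\tau$. For $h$ slightly larger than $\bar h$, the first term in (1.1) is below $\delta_n$, so the second is at least $\delta_n$. By continuity, $\bar h^{2s}\ge\delta_n(\tau\vee\bar h)$. Hence $\bar h\ge h(\tau)\vee h_*$.

This proves the first claim in (B.3), and shows that $\mathcal I\le1$ on $[\tau_0,\tau^*\wedge1]$. Three cases remain.

- If $l\ge1$ and $S_l>\tau^*\wedge1$, then $S_l\le4\ell(\tau^*\wedge1)$. Since $\mathcal I$ is a power function, $\mathcal I(S_l)\lesssim1$.
- If $S_0>\tau_0$, then $S_0=h_*=h(h_*)$, and $\mathcal I(S_0)\le\tau_0/h_*\le1$.
- If $S_l<\tau_0$, then $h_*<\tau_0=n^{-a}$. By (B.1) and $\delta_n\ge n^{-(1+a)/2}$, this forces $2s\le p$. Then $\mathcal I$ is nondecreasing, and $\mathcal I(S_l)\le \mathcal I(\tau_0)\le1$.

*Step 2: the priors.* Take a smooth $B$ supported in $(-1,1)^p$ with $\sum_{k\in\mathbb Z^p}B(x-k)^2=1$. A *field of scale $h$* is a sum $\sum_k\xi_kB(x/h-k)$ with independent standard normal $\xi_k$, taken over the bumps that meet $\{|x|\le\ell\}$. It has unit variance on that ball.

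Choose smooth functions $\chi_l$ with $|\chi_l^{(j)}|\le C_jS_l^{-j}$. Let $\chi_0$ be supported in $|t|\le2S_0$, and $\chi_l$ in $S_l/2\le|t|\le2S_l$ for $l\ge1$. Require $\sum_l\chi_l^2\le1$, with equality on $|t|\le S_N$.

Put $\tau_a=n^{-a}$ and $H=\tau_a^{1/(s\vee1)}$, so that

$$nH^{p-1}\tau_a=1.\tag{B.4}$$

Let $G$ and the $G_l$ be independent fields of scales $H$ and $h_l$. With $A=\tau_a/\ell$ and $A_l=h_l^s/\ell$, define

$$\phi_\pm=AG+\sum_l\chi_l(t)\Big(A_l\mp\frac{\delta tx_p}{A_l}\Big)G_l.$$

There are at most $n^C$ coefficients $\xi_k$, so all are $O(\sqrt{\log n})$ with probability tending to one. Also $\delta S_l\ell\le A_l^2$ and $h_l\le S_l\wedge1$. The derivatives of order $j\le\lceil s\rceil$ of layer $l$ are therefore $O(h_l^{s-j}\sqrt{\log n}/\ell)$. The same bound holds for $AG$, with $H$ in place of $h_l$. Hence

$$\|\phi_\pm\|_{C^s}=O\{(\log n)^{3/2}/\ell\}=o(1),$$

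and C2 holds with prior probability tending to one.

Write $u_i=|t(X_i)|$. By C1, (B.4) and a binomial tail bound, the following event $\mathcal E$ has probability tending to one:

- $|X_i|\le\ell$ and $2n^{-2}<u_i\le2\ell$ for all $i$;
- every ball of radius $2\sqrt pH$ contains at most $\ell$ points with $u_i\le\tau_a$.

Given a design in $\mathcal E$, the responses are centered Gaussian with covariance $\Sigma_\pm$. The difference $\Delta=\Sigma_+-\Sigma_-$ has entries

$$
\begin{aligned}
\Delta_{ii}&=4\delta t_iX_{ip}\Big\{1-\sum_l\chi_l(t_i)^2\Big\},\\
\Delta_{ij}&=-2\delta(t_iX_{ip}+t_jX_{jp})\sum_l\chi_l(t_i)\chi_l(t_j)\,\mathrm{Cov}\{G_l(X_i),G_l(X_j)\},\qquad i\ne j.
\end{aligned}
$$

The covariances are bounded by one, and vanish unless $|X_i-X_j|\le Ch_l$.

*Step 3: the field $AG$ acts as a noise floor.* Let $\bar\Sigma=(\Sigma_++\Sigma_-)/2$ and $\mathcal N_i=\{j\ne i:|X_j-X_i|\le2\sqrt pH\}$. Set

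$$q_i=\min\Big\{(u_i\vee\lambda)^{-2},\ \tau_a^{-2}+\sum_{j\in\mathcal N_i}u_j^{-2}\Big\}.$$

We show that, for every vector $v$,

$$\sum_iv_i^2/q_i\lesssim v^T\bar\Sigma v.\tag{B.5}$$

Since $(V_++V_-)/2\ge t^2+\lambda^2$,

$$v^T\bar\Sigma v\ge\sum_i(u_i^2+\lambda^2)v_i^2+A^2\sum_kZ_k^2,\qquad Z_k=\sum_iv_iB(X_i/H-k).$$

This handles all indices with $q_i=(u_i\vee\lambda)^{-2}$. Every other index has $u_i\le\tau_a$. For such an $i$, choose $k$ with $|B(X_i/H-k)|\ge2^{-p/2}$. Then $|v_i|\le C(|Z_k|+\sum_{j\in\mathcal N_i}|v_j|)$, and the Cauchy–Schwarz inequality gives

$$v_i^2\le C\Big(A^{-2}+\sum_{j\in\mathcal N_i}u_j^{-2}\Big)\Big(A^2Z_k^2+\sum_{j\in\mathcal N_i}u_j^2v_j^2\Big).$$

The first bracket is at most $\ell^2q_i$. When we divide by $q_i$ and sum over these $i$, each $Z_k$ and each $v_j$ occurs at most $\ell$ times. This proves (B.5).

It follows that

$$\|\bar\Sigma^{-1/2}\Delta\bar\Sigma^{-1/2}\|_F^2\lesssim\sum_{i,j}\Delta_{ij}^2q_iq_j.\tag{B.6}$$

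*Step 4: bounding (B.6).* All expectations in this step are restricted to $\mathcal E$. The definition of $q_i$ gives $u_i^2q_i\le1$ and

$$q_i\le(u_i\vee\tau_0)^{-2}+1(\tau_0=\tau_a)\sum_{k\in\mathcal N_i}(u_i\vee u_k)^{-2}.\tag{B.7}$$

We integrate in the coordinates $(t,x_2,\dots,x_p)$, in which the density is bounded. We use

$$\int_0^\infty(u\vee\tau_0)^{-2}du=2/\tau_0,\qquad\iint_{[n^{-2},2\ell]^2}(u\vee u')^{-2}du\,du'\lesssim1.$$

Together with (B.4), these give $E\sum_iq_i\lesssim n/\tau_0$.

Consider first the diagonal of (B.6). If there are no layers, its expectation is $\lesssim\delta^2E\sum_iq_i\lesssim n\delta^2/\tau^*$. If there are layers, $\Delta_{ii}=0$ unless $u_i>\tau^*$, and the expectation is $\lesssim n\delta^2\int_{\tau^*}^\infty u^{-2}du$. In both cases the bound is $(\delta/\delta_n)^2$.

Off the diagonal, we may treat the $O(\log n)$ layers separately. Suppose that $l\ge1$, or that $l=0$ and $S_0=\lambda$. Then $q_i\le CS_l^{-2}$ on the layer, and its entries are $\lesssim\delta S_l$. The expected number of pairs involved is $\lesssim n^2S_lh_l^p$. By (B.3), the contribution is

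$$\lesssim n^2\delta^2h_l^p/S_l=(\delta/\delta_n)^2\mathcal I(S_l)\lesssim(\delta/\delta_n)^2.$$

If $S_0=n^{-2}$, layer $0$ contains no observation.

There remains layer $0$ with $S_0=h_0=h_*$. Since $(u_i^2+u_j^2)q_iq_j\le q_i+q_j$, its contribution is

$$\lesssim\delta^2\,E\sum_{i\ne j}q_i\,1(|X_i-X_j|\le Ch_*).$$

Insert (B.7) into the expectation. Its first term gives $\lesssim n^2h_*^p/\tau_0$. By (B.4), so do the terms with $k\ne j$. The term $k=j$ gives $\lesssim n^2h_*^{p-1}$. By (B.3), the contribution is

$$\lesssim(\delta/\delta_n)^2\{n^2\delta_n^2h_*^p/\tau_0+\mathcal I(S_0)\}\lesssim(\delta/\delta_n)^2.$$

*Step 5: conclusion.* The expectation of (B.6) on $\mathcal E$ is $\lesssim\ell^{-2C_0}$. It tends to zero once $C_0$ is large enough.

When the left side of (B.6) is at most one, it bounds, up to a constant, the Kullback–Leibler divergence of each $N(0,\Sigma_\pm)$ from $N(0,\bar\Sigma)$. By Pinsker's inequality, the total variation distance between the two laws of the sample tends to zero. Conditioning the priors on C2 changes this distance by $o(1)$.

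The two subspaces are at least $\delta$ apart. Hence every estimator has error at least $\delta/2$, with probability at least $1/2-o(1)$, under some law in $\mathcal P_n$. ∎

## References

Aronow, P. M. and Lopatto, P. (2026). Nearly-minimax variance estimation under rough random design. arXiv:2607.13170.

Blumer, A., Ehrenfeucht, A., Haussler, D. and Warmuth, M. K. (1989). Learnability and the Vapnik–Chervonenkis dimension. *J. ACM* **36**, 929-965.

Brudnyi, Yu. A. and Ganzburg, M. I. (1973). On an extremal problem for polynomials in $n$ variables. *Math. USSR Izv.* **7**, 345-356.

Cook, R. D. and Li, B. (2002). Dimension reduction for conditional mean in regression. *Ann. Statist.* **30**, 455-474.

Härdle, W. and Stoker, T. M. (1989). Investigating smooth multiple regression by the method of average derivatives. *J. Amer. Statist. Assoc.* **84**, 986-995.

Korostelev, A. P. and Tsybakov, A. B. (1993). *Minimax Theory of Image Reconstruction*. Springer, New York.

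Luo, W., Li, B. and Yin, X. (2014). On efficient dimension reduction with respect to a statistical functional of interest. *Ann. Statist.* **42**, 382-412.

Ma, Y. and Zhu, L. (2019). Semiparametric estimation and inference of variance function with large dimensional covariates. *Statist. Sinica* **29**, 567-588.

Reiß, M. and Selk, L. (2017). Efficient estimation of functionals in nonparametric boundary models. *Bernoulli* **23**, 1022-1055.

Robins, J., Li, L., Tchetgen, E. and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections* **2**, 335-421.

Shen, Y., Gao, C., Witten, D. and Han, F. (2020). Optimal estimation of variance in nonparametric regression with random design. *Ann. Statist.* **48**, 3589-3618.

Wang, L., Brown, L. D., Cai, T. T. and Levine, M. (2008). Effect of mean on variance function estimation in nonparametric regression. *Ann. Statist.* **36**, 646-664.

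Zhu, L., Dong, Y. and Li, R. (2013). Semiparametric estimation of conditional heteroscedasticity via single-index modeling. *Statist. Sinica* **23**, 1235-1255.

Zhu, L. P. and Zhu, L. X. (2009). Dimension reduction for conditional variance in regressions. *Statist. Sinica* **19**, 869-883.
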